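# Perturbation versus Resolution in GBSE Learning Automata: A Sharp Condition for ε-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Bayesian Stochastic Estimator (GBSE) learning automaton has a resolution parameter $n$ and a perturbation parameter $\gamma$. Its known ε-optimality theorem requires $n$ to be large and $\gamma$ to be small, and gives no rate. We determine how large $\gamma$ may be and what is gained by increasing it. The number of actions is fixed, the optimal action is unique, and the update is clipped so that no probability becomes negative. We first prove that GBSE with parameters $(n,\gamma_n)$ is ε-optimal in all stationary environments with positive reward probabilities if and only if $\log(1+\gamma_n)=o(n)$. We then consider reward probabilities bounded away from 0 and 1, with gap $\theta$ between the two largest. For $n$ above a constant multiple of $\log(2+\gamma)$, the error probability is $\exp(-\Theta(\min\{n,\,n\theta^2+\gamma\theta\}))$ up to constant factors. In these environments the least resolution achieving a small error $\delta$ is $\Theta(\log(1/(\theta\delta)))$ when $\gamma$ is tuned, against $\Theta(\theta^{-2}\log(1/\delta))$ when $\gamma$ is bounded.

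*Keywords:* Learning Automata, ε-optimality, stochastic estimator, generalized pursuit, error exponent

## 1. Introduction

A learning automaton (LA) searches for the most rewarding action of a random environment. It draws an action from a probability vector, observes a reward or a penalty, and adjusts the vector, until one action holds all the probability. The basic guarantee for such a scheme is ε-optimality: a sufficiently fine adjustment makes a wrong decision arbitrarily unlikely.

Several refinements have made these schemes faster. Discretized estimator algorithms move the vector in fixed steps according to running estimates of the reward probabilities [2]. Generalized pursuit favors every action whose estimate exceeds that of the selected one [3]. The stochastic estimator adds a shrinking random perturbation to each estimate [4]. Jiang et al. [1] combined these ideas with a Bayesian estimator to obtain GBSE. Their main theorem states that GBSE is ε-optimal for large resolution $n$ and small enough perturbation $\gamma$. All the tuned settings in their experiments, however, have $\gamma\ge n$.

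The rigorous theory has concentrated on unperturbed pursuit. Rajaraman and Sastry [5] gave a finite-time analysis of the continuous algorithm, and Martin and Tilak [6] identified a gap in the existing convergence proofs. Zhang and coauthors then proved ε-optimality for discretized pursuit [7] and absorbing Bayesian pursuit [8], and analyzed discretized pursuit in finite time [9]. These are the closest earlier results. Later stochastic estimator schemes [10, 11] come with qualitative ε-optimality statements. To our knowledge, none of these works determines the admissible size of the perturbation or its effect on the error probability.

In this paper we settle both questions for GBSE, with its update clipped as in Section 4.1. The main tool is a reflection inequality. It shows that generalized pursuit pushes the probability vector away from wrong decisions even while the perturbation overwhelms the estimates.

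Our contributions are listed below. The number of actions is fixed, and $\theta>0$ is the gap between the two largest reward probabilities.

- We give finite-time error bounds (Theorem 1). They cover every $\gamma>0$ when all reward probabilities are positive, and $\gamma$ up to a constant multiple of $n\theta$ in every environment.
- We replace the requirement that $\gamma$ be small by the condition $\log(1+\gamma_n)=o(n)$. It is necessary and sufficient for ε-optimality in all environments with positive reward probabilities (Theorem 2). At any exponential growth rate, some such environment makes GBSE choose its *worst* action with probability tending to one.
- For reward probabilities bounded away from 0 and 1 and $n\ge C_0\log(2+\gamma)$, we find the order of the error exponent in each environment (Theorem 3). In this class, tuning $\gamma$ reduces the dependence of the necessary resolution on the gap from $\theta^{-2}$ to $\log(1/\theta)$ (Corollary 1).

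Section 2 fixes the model, and Section 3 establishes two properties of the estimator. Section 4 describes the scheme and characterizes its ε-optimality. Section 5 proves the matching lower bounds, and Section 6 concludes.

## 2. Learning Automata and Stochastic Estimator

### 2.1. LA and Stochastic Environment

There are $r\ge2$ actions. A selection of action $j$ is rewarded with probability $d_j$, independently of the past. For the analysis we label the actions so that
$$1\ge d_1>d_2\ge\dots\ge d_r\ge0,\qquad \theta=d_1-d_2 .$$
Several statements assume $d_r\ge b$ for some $b>0$. The letters $c$ and $C$ denote positive constants that depend only on $r$ and $b$ and may change from line to line.

### 2.2. Bayesian Stochastic Estimator

Let $\mu_j$ be one plus the number of rewards of action $j$, and let $Z_j$ be two plus the number of its selections. The Bayesian estimate of $d_j$ is $\mu_j/Z_j$. For $\gamma>0$, the stochastic estimate of [1] is
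$$u_j=\frac{\mu_j+\gamma U_j}{Z_j},\tag{1}$$
where the $U_j$ are fresh independent uniform variables on $(-1,1)$. Ties have probability zero.

### 2.3. Standard Inequalities

We use Ville's maximal inequality for nonnegative supermartingales and the following three facts.

**Azuma–Hoeffding inequality** (see [12]). If $k$ adapted variables lie in an interval of length $l$ and have conditional means at least $a$, their sum is at most $k(a-h)$ with probability at most $e^{-2kh^2/l^2}$, for $h>0$.

**Chernoff bound.** If $k$ adapted indicators have conditional means at least $a$, their sum is below $ka/2$ with probability at most $e^{-ka/8}$.

When the hypothesis on the means holds only up to a stopping time, we apply these bounds after replacing the later variables by ones.

**Change of measure** [13, Lemma 1]. Take two environments with reward probabilities $d_j,d'_j\in(0,1)$. Let $\nu$ be a stopping time that is almost surely finite in both, $A$ an event determined by the first $\nu$ iterations, and $M_j$ the number of selections of $j$ in those iterations. Then
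$$\sum_j E'[M_j]\,\mathrm{kl}(d'_j,d_j)\ \ge\ \mathrm{kl}({\Pr}'(A),\Pr(A)),\tag{2}$$
where kl is the Bernoulli relative entropy. The automaton's internal random numbers have the same law in both environments and contribute nothing to the left side. Recall that $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

## 3. Properties of the Stochastic Estimator

Put $\eta=1/(8r^3)$. We call action $j$ *accurate* at a given time if
$$|\mu_j-d_jZ_j|\le\theta Z_j/4+\eta\gamma ,$$
and *mature* if $Z_j\ge5\gamma/\theta$. A mature action stays mature, and at most $5r\gamma/\theta$ selections in a run are of immature actions. By (1), an accurate and mature action satisfies
$$|u_j-d_j|\le\theta/4+(1+\eta)\theta/5<\theta/2 .\tag{3}$$

**Lemma 1.** *For $s_0\ge0$, the probability that some action is ever inaccurate after at least $s_0$ selections of it is at most $2er\exp(-\theta^2s_0/8-\eta\gamma\theta)$.*

*Proof.* After $s$ selections, $\mu_j-d_jZ_j=1-2d_j+\xi_s$, where $\xi_s$ is a sum of $s$ independent centered Bernoulli variables. By Hoeffding's lemma, $\exp(\pm\theta\xi_s-\theta^2s/8)$ are supermartingales starting at 1. Inaccuracy at $s\ge s_0$ gives $|\xi_s|>\theta s/4+\eta\gamma-1$, and hence
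$$\theta|\xi_s|-\theta^2s/8>\theta^2s_0/8+\eta\gamma\theta-1 .$$
Apply Ville's inequality and sum over both signs and all actions. □

The second property is the reflection inequality. Given an action $i$, write
$$H=\{j:u_j>u_i\},\qquad L=\{j:u_j<u_i\},\qquad K=|H| .$$
For a nonempty set $S$ of actions with $i\notin S$, define
$$\varphi=\frac{|S\cap H|}{K}-\frac{|S\cap L|}{r-K}\in[-1,1],$$
where the first term is zero if $K=0$. For a level $m\in[0,1]$, put $e_j=\mu_j-mZ_j$ and
$$\Lambda=|e_i|+\sum_{j\in S}\max\{-e_j,0\}+\sum_{j\notin S\cup\{i\}}\max\{e_j,0\}.$$
Thus $\Lambda=0$ when the estimate of $i$ equals $m$, those in $S$ are at least $m$, and the others are at most $m$. For fixed $i,S,m$, recording one response changes $\Lambda$ by at most 1.

**Lemma 2.** *If $\Lambda\le\gamma/(4r^2)$, then $E[\varphi]\ge1/(4r^2)$, where the expectation is over $U_1,\dots,U_r$.*

*Proof.* We have $u_j-m=(e_j+\gamma U_j)/Z_j$. Replace $e_i$ by 0, replace $e_j$ by $\max\{e_j,0\}$ for $j\in S$, and replace the remaining $e_j$ by $\min\{e_j,0\}$. A shift of $e_j$ by $h$ changes the law of $u_j$ by at most $|h|/(2\gamma)$ in total variation. Hence the replacements change $E[\varphi]$ by at most $\Lambda/\gamma$.

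Write $a=|S\cap H|\le K$ and $a'=|S\cap L|\le r-K$. Moving a member of $S$ from $L$ to $H$ cannot decrease $\varphi$, since
$$\frac{a+1}{K+1}\ge\frac aK,\qquad \frac{a'-1}{r-K-1}\le\frac{a'}{r-K}.$$
Moving a nonmember from $L$ to $H$ cannot increase $\varphi$. We may therefore set all the $e_j$ to zero without increasing $E[\varphi]$.

Now the reflection $U\mapsto-U$ exchanges $H$ and $L$, and it turns $a'/(r-K)$ into $a/(K+1)$. Therefore
$$E[\varphi]=E\Big[\frac aK-\frac a{K+1}\Big]\ge\frac{\Pr\{a\ge1\}}{r^2}\ge\frac1{2r^2}.$$
Subtracting $\Lambda/\gamma$ proves the lemma. □

The lemma makes no assumption on the relative sizes of the $Z_j$. It therefore applies however unevenly the actions have been sampled.

## 4. Generalized Bayesian Stochastic Estimator Learning Automata

### 4.1. The GBSE Scheme

Let $n\ge1$ be an integer and $N=rn$. We measure the action probabilities $p_j$ in units of the step $1/N$, writing $x_j=Np_j$ and $x(S)=\sum_{j\in S}x_j$.

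**Initialize:** $x_j=n$, $\mu_j=1$, $Z_j=2$ for all $j$.

**Repeat:**

- Step 1: Select action $i$ with probability $x_i/N$, observe the response, and update $\mu_i$ and $Z_i$. After a penalty, the iteration ends here.
- Step 2: Draw the estimates (1) and form $H$, $L$ and $K$.
- Step 3: Each $j\in L$ passes $\min\{x_j,1/(r-K)\}$ to $i$.
- Step 4: If $K\ge1$, action $i$ then passes $g=\min\{1,x_i\}$ to $H$, in equal shares.
- Step 5: If some $x_j$ equals $N$, stop at action $j$.

The update in [1] always uses $g=1$, which can make $p_i$ negative when $p_i<1/N$. The minimum in Step 4 prevents this. Whenever the update in [1] yields a probability vector, it agrees with ours.

Time $t$ refers to the state after iteration $t$. The stopping time is $\tau$, and the state is frozen afterwards. A selection is *full* if $x_i\ge1$ in Step 1. The following facts are immediate from the procedure.

- **(F1)** Every $x(S)$ changes by at most 1 per iteration. In particular, $\tau\ge N-n\ge n$.
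- **(F2)** The conditional probability that a selection is not full is at most $r/N=1/n$.
- **(F3)** In a full rewarded selection with $K\ge1$, we have $g=1$. Each member of $H$ gains at least $1/r$, and $i$ loses at least $1/r$.
- **(F4)** In a rewarded selection with $K=0$, every other $x_j$ becomes $\max\{x_j-1/r,0\}$. So $i$ gains at least $1/r$, or the automaton stops at $i$.
- **(F5)** In a full rewarded selection of $i\notin S$, the change in $x(S)$ is at least $\varphi$.

### 4.2. Proof of ε-optimality

**Definition 1.** GBSE with perturbations $(\gamma_n)$ is *ε-optimal* in an environment if the following holds. For all $\varepsilon,\delta>0$ and all sufficiently large $n$, there is $t_0$ such that $\Pr\{p_1(t)>1-\varepsilon\}>1-\delta$ for all $t\ge t_0$.

By (F1), $t_0$ must be allowed to depend on $n$. Define
$$\Pi(t)=1-\Pr\{\tau\le t\text{ and the automaton stops at action }1\},\qquad \Pi=\lim_{t\to\infty}\Pi(t).$$
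If $\Pi\to0$ as $n\to\infty$, the scheme is ε-optimal.

Let $\sigma$ be the first time at which some action is inaccurate, and let $T=\min\{\tau,\sigma\}$. We need two lemmas. The first shows that wrong decisions are repelling, by a drift argument of the kind introduced by Hajek [14]. The second bounds $T$.

**Lemma 3.** *Assume $d_r\ge b>0$, and let $w=\lfloor\min\{\gamma/(8r^2),\,bn/(32r)\}\rfloor$. For every integer $t_0\ge1$,*
$$\Pr\{\tau\le\min\{t_0,\sigma\}\text{ and the automaton stops at some }i\ne1\}\le t_0\exp\Big(-\frac{wb^2}{128r^4}\Big).$$

*Proof.* We may assume $w\ge1$. On the event in question, the time $s=\tau-w$ satisfies $0\le s<T$ and $x_i(s)\ge N-w$. Fix $s<t_0$ and condition on a history with these properties. It determines $i$, since $w<N/2$.

Using the counters at time $s$, choose
$$m=\min\Big\{\frac{d_1+d_2}2,\ \frac{\mu_i}{Z_i}\Big\},\qquad S=\{1\}\cup\{j\ne i:e_j\ge0\}.$$
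Accuracy gives $e_1\ge-\eta\gamma$ and $0\le e_i\le\eta\gamma$. Hence $\Lambda\le2\eta\gamma\le\gamma/(8r^2)$ at time $s$.

Keep $i,S,m$ fixed during the next $w$ iterations. Throughout them $\Lambda\le\gamma/(4r^2)$ and $1-p_i\le2w/N\le b/(16r^2)$, so selections of $i$ are full. By Lemma 2, (F5) and (F1), the conditional mean increment of $x(S)$ is at least
$$p_i\,\frac{b}{4r^2}-(1-p_i)\ \ge\ \frac b{8r^2}.$$
Stopping at $i$ at time $s+w$ requires $x(S)=0$, so the $w$ increments must have a nonpositive sum. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-wb^2/(128r^4))$. Summing over $s$ completes the proof. □

**Lemma 4.** *Assume $d_r\ge b>0$ and $n\ge2$. Put $B=\lceil20rN/b\rceil$ and $k_0=\lceil20r\gamma/\theta\rceil$. Then $\Pr\{T>kB\}\le e^{-k/8}$ for all integers $k\ge k_0$. In particular, $E[T]\le Cn(1+\gamma/\theta)$.*

*Proof.* Condition on any history that has not reached $T$, and restart the clock. Let $V$ be the set of currently immature actions. Let $\nu$ be the number of iterations until $T$ is reached or a member of $V$ is selected. We cap $\nu$ at a fixed horizon, which is later sent to infinity.

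Write $v_t$ for $x(V)$ at time $t$. Iteration $t+1$ selects from $V$ with conditional probability $v_t/N$, and at most one of the first $\nu$ iterations does so. Thus
$$E\sum_{0\le t<\nu}v_t\le N.\tag{4}$$
Let $F$ count the full rewarded selections among the first $\nu$ iterations. By (F2), $E[F]\ge(b/2)E[\nu]$. We bound $E[F]$ in two cases.

*Case $1\in V$.* Consider a full rewarded iteration $t\le\nu$ that selects some $i\notin V$ and leaves all actions accurate. This description is decided before Step 2, and it fits all but at most one of the $F$ iterations. By (3), $u_i<d_1-\theta/2$. Accuracy gives $u_1>d_1-\theta/2$ whenever $U_1>\eta$, which has probability at least $1/4$. In that event $v_t\ge1/r$ by (F3).

At most $1+r\sum_{t<\nu}v_t$ times $t\le\nu$ have $v_t\ge1/r$. By (4), $(E[F]-1)/4\le1+rN$, so $E[F]\le5+4rN$.

*Case $1\notin V$.* Consider a rewarded iteration $t<\nu$, and apply (3).

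- If $i\ne1$, then $1\in H$. So $x_1$ does not decrease, and it gains at least $1/r$ if the selection is full.
- If $i=1$ and $K=0$, then $x_1$ gains at least $1/r$ by (F4).
- If $i=1$ and $K\ge1$, then $H\subseteq V$. So $x_1$ loses at most $g\le v_t$, and $g=1$ if the selection is full.

Hence, for every iteration $t<\nu$,
$$x_1(t)-x_1(t-1)\ge\tfrac1r\mathbf 1\{\text{iteration }t\text{ is full and rewarded}\}-2v_t .$$
Summing and using (4) gives $E[F]\le1+3rN$.

In both cases $E[\nu]\le10rN/b$, because $rN\ge8$. Divide time into blocks of $B$ iterations. By Markov's inequality, each block that starts before $T$ contains either $T$ or a selection of an immature action, with conditional probability at least $1/2$. A run has at most $k_0/4$ such selections. So on $\{T>kB\}$ at most $k/4$ of the first $k$ blocks succeed, and the Azuma–Hoeffding inequality bounds this probability by $e^{-k/8}$. Summing the tail gives $E[T]\le B(k_0+9)$. □

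**Theorem 1.**

*(a) In every environment, if $0<\gamma\le n\theta/(60r)$, then*
$$\Pi(5r^3n/d_1)\le7r\exp\Big(-\frac{n\theta^2}{96r}\Big).$$

*(b) If $d_r\ge b>0$, then for every $n\ge1$ and every $\gamma>0$,*
$$\Pi\big(Cn(1+\gamma/\theta)\big)\le Ce^{-c(n\theta^2+\gamma\theta)}+C(1+\gamma)e^{-cn}.\tag{5}$$

*Proof.* We may assume $n\ge2$, since both bounds are trivial otherwise.

(a) This part follows the classical plan of [2, 7], which first shows that every action is sampled often. During the first $s_1=\lfloor n/2\rfloor\ge n/3$ iterations, every $p_j$ is at least $1/(2r)$. By the Chernoff bound, all actions are selected at least $s_0=n/(12r)$ times, except with probability $re^{-n/(48r)}$. They are then mature, since $s_0\ge5\gamma/\theta$. By Lemma 1 they remain accurate, except with probability $2er\,e^{-n\theta^2/(96r)}$.

Outside these two events, (3) shows that $u_1$ is the largest estimate from time $s_1$ on. Then $x_1$ never decreases, so $p_1\ge1/(2r)$. By (F4), $rN$ rewarded selections of action 1 make the automaton stop there. By the Chernoff bound, $\lceil4r^2N/d_1\rceil$ further iterations suffice, except with probability $e^{-rN/4}$. Adding the three probabilities and the two durations proves (a).

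(b) Put $J=n\theta^2+\gamma\theta$. We may assume $J\ge1$. If $\gamma\le n\theta/(60r)$, then $J\le2n\theta^2$ and (a) applies.

Suppose that $\gamma>n\theta/(60r)$, so that $J\le61r\gamma\theta$. Let $t_0=k_0B\le Cn(1+\gamma/\theta)$, and define
$$A=\{\tau\le\min\{t_0,\sigma\}\text{ and the automaton stops at the optimal action}\}.\tag{6}$$
Lemma 1 with $s_0=0$, Lemma 4 and Lemma 3 give
$$1-\Pr(A)\le2er\,e^{-\eta\gamma\theta}+e^{-k_0/8}+t_0\exp\Big(-\frac{wb^2}{128r^4}\Big).$$
The first two terms are at most $Ce^{-cJ}$.

Since $J\ge1$, we have $1/\theta\le61r\gamma$ and hence $n\le C\gamma^2$. The third term is therefore at most $Cn(1+\gamma)^2e^{-c\min\{n,\gamma\}}$. If $\gamma\le n$, this is at most $C(1+\gamma)^4e^{-c\gamma}$, which is at most $Ce^{-cJ}$ after adjusting the constants. If $\gamma>n$, it is at most $C(1+\gamma)^2e^{-cn}$. Since we are bounding a probability, we may then use $\min\{1,z\}\le\sqrt z$ to remove the square. Thus $1-\Pr(A)$ is bounded by the right side of (5). □

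Part (a) already yields ε-optimality in every environment for every bounded sequence $(\gamma_n)$, which includes the range of [1].

### 4.3. The Admissible Perturbations

**Theorem 2.** *Fix $r\ge2$. GBSE with perturbations $\gamma_n>0$ is ε-optimal in every $r$-action environment with positive reward probabilities if and only if*
$$\frac{\log(1+\gamma_n)}n\to0 .$$
*Moreover, for every $\kappa>0$ there is such an environment in which GBSE stops at the unique worst action with probability tending to 1 as $n\to\infty$, uniformly over $\gamma\ge e^{\kappa n}$.*

*Proof.* Sufficiency follows from (5). If the condition fails, then for some $\kappa>0$ we have $\gamma_n\ge e^{\kappa n}$ infinitely often. So it remains to prove the last assertion.

Set $c_0=1/(6\cdot64^2r^4)$ and $\lambda=\frac12\min\{\kappa,c_0\}$. Choose $\rho\in(0,1/2)$ so small that
$$r^2\rho\log(64r^24^r/\rho)\le\lambda/2 .\tag{7}$$
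Take $d_1=3/4$, $d_j=1/2$ for $1<j<r$, and $d_r=b=\rho/(32r^2)$. We follow the automaton up to time $t_1=\lfloor e^{\lambda n}\rfloor$. Let $n$ be so large that $n\ge2/\rho$ and $t_1+2r\le e^{\kappa n}/(4r^2)$.

Up to time $t_1$, we have $\sum_j\mu_j\le\gamma/(4r^2)$. Hence Lemma 2 applies with $m=0$, $S=\{r\}$ and any $i\ne r$. Put $y=1-p_r$. By (F1), (F2) and (F5), whenever $y\ge\rho$ the conditional mean increment of $x_r$ is at least
$$\Big(y-\frac1n\Big)\cdot\frac12\cdot\frac1{4r^2}-b\ \ge\ \frac y{32r^2}.\tag{8}$$

*The automaton is unlikely to stop at another action.* Put $w'=\lfloor n/2\rfloor$. Stopping at $j\ne r$ requires $x_r\le w'$ at time $\tau-w'$. From any such state, $x_r\le n\le N/2$ during the next $w'$ iterations, so (8) gives mean increments at least $1/(64r^2)$. By the Azuma–Hoeffding inequality, $x_r$ ends these iterations at zero with probability at most $e^{-c_0n}$. The probability of stopping at some $j\ne r$ by time $t_1$ is thus at most $t_1e^{-c_0n}\to0$.

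*The automaton is likely to stop by time $t_1$.* While $y\ge\rho$, the mean increment (8) is at least $b$, and $x_r\le N$. By optional stopping and Markov's inequality, from any state the automaton stops or reaches $y<\rho$ within $\lceil2N/b\rceil$ iterations with probability at least $1/2$.

Once $y<\rho$, (F4) shows that $h=\lceil r\rho N\rceil$ consecutive rewarded selections of $r$ with $K=0$ make it stop. Each has conditional probability at least $b4^{-r}/2$. Indeed, $p_r\ge1/2$, and $K=0$ whenever $U_r>0$ and $U_j<-1/2$ for all $j\ne r$, because $\mu_j\le\gamma/2$.

So each block of $\lceil2N/b\rceil+h$ iterations that starts before $\tau$ and ends by $t_1$ contains $\tau$ with conditional probability at least $\frac12(b4^{-r}/2)^h$. By (7), this is at least $ce^{-\lambda n/2}$. There are at least $ce^{\lambda n}/n$ blocks, so $\Pr\{\tau>t_1\}\to0$. All the estimates are uniform over $\gamma\ge e^{\kappa n}$. □

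## 5. Accuracy and Resolution

We now show that the exponents in (5) have the right order. This requires two further lemmas.

**Lemma 5.** *If $d_r\ge b>0$, then for all $n$ and $\gamma$ we have $\Pi\ge e^{-Cn}$ and $E[\tau]\le e^{Cn}$.*

*Proof.* In any nonterminal state, take an action $i$ with $x_i\ge n$. Let $\ell$ be an action with the largest Bayesian estimate after one more reward for $i$. Consider the event that $U_\ell>0$ and $U_j<0$ for all $j\ne\ell$. It has probability $2^{-r}$, and it makes $u_\ell$ the largest estimate.

With probability at least $b2^{-r}/r$, the next iteration selects $i$, is rewarded, and realizes this event. Afterwards $x_\ell\ge1/r$, by (F3) or (F4).

Now require every following iteration to select $\ell$, be rewarded, and realize the same event. Rewards keep the Bayesian estimate of $\ell$ the largest. By (F4), $p_\ell\ge k/(rN)$ before the $k$th of these iterations, and at most $rN$ of them are needed. The automaton therefore stops at $\ell$ within $rN+1$ iterations with probability at least
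$$\frac1r(b2^{-r})^{rN+1}\frac{(rN)!}{(rN)^{rN}}\ \ge\ e^{-Cn}.$$
In the initial state we can take $i=\ell=2$, which bounds $\Pi$ from below. Repeating the estimate in successive blocks bounds $E[\tau]$. □

**Lemma 6.** *Assume $d_r\ge b>0$, $n\ge2$, $\gamma\ge8r^2$, and $d_j-d_{j+1}\ge\theta$ for every $j<r$. Let $M_k$ count the selections of $k$ in the first $T$ iterations. Then $\sum_{k\ge2}E[M_k]\le C(n+\gamma/\theta)$.*

*Proof.* Let $X$ count the selections up to $T$ that are not full or are of an immature action. By (F2) and Lemma 4,
$$E[X]\le E[T]/n+5r\gamma/\theta\le C(1+\gamma/\theta).$$
Fix $k\ge2$ and put $Y=X+\sum_{j>k}M_j$. The iterations up to $T$ that begin with $k$ mature form two consecutive phases, either of which may be empty. In the first, no $j<k$ is mature at the start of the iteration. In the second, some $j<k$ is. Let $G_1$ and $G_2$ count the full selections of $k$ in the two phases, so that $M_k\le X+G_1+G_2$.

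*First phase.* Take $i=k$ and $S=\{1,\dots,k-1\}$, and let $m=\mu_k/Z_k$ at the start of the iteration. All actions are then accurate, and $|m-d_k|<\theta/2$. The gap assumption gives $e_j\ge-\eta\gamma$ for $j<k$ and $e_j\le\eta\gamma$ for $j>k$. After the response is recorded, $\Lambda\le r\eta\gamma+1\le\gamma/(4r^2)$.

By Lemma 2 and (F5), each full selection of $k$ raises $x(S)$ by at least $b/(4r^2)$ in conditional mean. Every other iteration of this phase is counted by $Y$ and lowers $x(S)$ by at most 1. The total change over the phase is at most $N$, so
$$\frac b{4r^2}E[G_1]\le N+E[Y].$$

*Second phase.* Consider its iterations before $T$. By (3) and the gap assumption, mature actions are ranked correctly. A full rewarded selection of $k$ thus has $K\ge1$ and lowers $x_k$ by at least $1/r$. A selection of a mature $j<k$ cannot raise $x_k$, and neither can a penalty. All remaining iterations are counted by $Y$ and raise $x_k$ by at most 1. Hence the phase contains at most $1+r(N+Y)$ full rewarded selections of $k$, which gives
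$$bE[G_2]\le1+r(N+E[Y]).$$

Together these bounds yield $E[M_k]\le C\big(n+\gamma/\theta+\sum_{j>k}E[M_j]\big)$. Downward induction from $k=r$ finishes the proof. □

**Theorem 3.** *Assume $b\le d_j\le1-b$ for all $j$, with $b>0$. There is $C_0$, depending only on $r$ and $b$, such that whenever $n\ge C_0\log(2+\gamma)$,*
$$c\min\{n,\,n\theta^2+\gamma\theta\}-C\ \le\ \log\frac1\Pi\ \le\ C\min\{n,\,n\theta^2+\gamma\theta\}+C .$$

*Proof.* The left inequality follows from (5) when $C_0$ is large. Lemma 5 gives $\log(1/\Pi)\le Cn$. It remains to prove $\log(1/\Pi)\le C(J+1)$, where $J=n\theta^2+\gamma\theta$.

Let $C_1$ be a large constant, fixed below. Let $\theta'$ be the least number at least $\theta$ for which $J'=n\theta'^2+\gamma\theta'\ge C_1$. Then $J'\le J+C_1$. If $\theta'>b/(2r)$, then $n\le CJ'$ and Lemma 5 suffices. Otherwise define a second environment by
$$d'_2=d_2,\qquad d'_1=d_2-\theta',\qquad d'_j=d_j-(j-1)\theta'\quad(j\ge3).$$
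Its optimal action is 2 and its gap is $\theta'$. Consecutive reward probabilities in decreasing order differ by at least $\theta'$. Also $d'_j\ge b/2$ and $|d'_j-d_j|\le r\theta'$.

We apply the earlier results to this environment, with $b/2$ in place of $b$. Choose $C_1\ge488r^3$ and $C_0$ so large that $n\ge2$ and the error bounds of Theorem 1 are at most $1/2$ there. We construct a bounded stopping time $\nu$ and an event $A$.

- If $\gamma\le n\theta'/(60r)$, let $\nu=\min\{\tau,\lfloor5r^3n/d'_2\rfloor\}$, and let $A$ be the event of stopping at action 2 by time $\nu$.
- Otherwise $61r\gamma\theta'\ge C_1$, so $\gamma\ge8r^2$. Let $A$ be the event (6) and let $\nu=\min\{T,t_0\}$, both defined for the second environment.

In each case ${\Pr}'(A)\ge1/2$, by Theorem 1 and its proof. In the second environment, the expected number of selections of actions other than 2 up to $\nu$ is at most $C(n+\gamma/\theta')$. This is immediate in the first case and is Lemma 6 in the second. Since $d'_2=d_2$, inequality (2) gives
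$$CJ'\ge\mathrm{kl}({\Pr}'(A),\Pr(A))\ge\frac12\log\frac1{\Pr(A)}-\log2 .$$
In the original environment $A$ is a wrong decision, so $\Pi\ge\Pr(A)$. The theorem follows. □

**Corollary 1.** *Assume $b\le d_j\le1-b$ for all $j$, with $b>0$, and let $0<\delta\le1/4$. The implied constants below depend only on $r$ and $b$.*

*(a) The least $n$ for which some $\gamma>0$ gives $\Pi\le\delta$ is $\Theta(\log(1/(\theta\delta)))$. This order is attained with $\gamma=\Theta(\theta^{-1}\log(1/\delta))$. With probability at least $1-\delta$, the automaton then stops at action 1 within $O(\theta^{-2}\log(1/\delta)\log(1/(\theta\delta)))$ iterations.*

*(b) If $\gamma$ is restricted to $(0,\gamma_0]$, and $\delta$ is small enough in terms of $r$, $b$ and $\gamma_0$, the least such $n$ is $\Theta(\theta^{-2}\log(1/\delta))$.*

*Proof.* (a) Take $\gamma=C_2\theta^{-1}\log(1/\delta)$ and $n=\lceil C_3\log(1/(\theta\delta))\rceil$. Choosing first $C_2$ and then $C_3$ large makes each term of (5) at most $\delta/2$. This also gives the time bound.

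Conversely, suppose $\Pi\le\delta$. Lemma 5 gives $n\ge c\log(1/\delta)$. Now exchange $d_1$ and $d_2$. The scheme treats the labels symmetrically, so the event of stopping at action 1 has probability at least $3/4$ in the original environment and at most $1/4$ in the new one. Inequality (2) with $\nu=\tau$ and Lemma 5 give
$$C\theta^2e^{Cn}\ge\mathrm{kl}(1/4,3/4).$$
Since $n\ge1$, it follows that $n\ge c\log(1/\theta)$.

(b) The upper bound is Theorem 1(a) with $\gamma=\min\{\gamma_0,n\theta/(60r)\}$. If $\Pi\le\delta$ and $\delta$ is small, Lemma 5 forces $n\ge C_0\log(2+\gamma_0)$. Theorem 3 then gives $\log(1/\delta)\le C(n\theta^2+\gamma_0+1)$, which proves the lower bound. □

## 6. Conclusions

We have characterized the perturbations for which GBSE, with its update clipped at zero, is ε-optimal in all environments with positive reward probabilities: they are exactly those that grow subexponentially in the resolution. For reward probabilities bounded away from 0 and 1 and $n\ge C_0\log(2+\gamma)$, we have also found the order of the error exponent. The perturbation contributes $\gamma\theta$ to this exponent, up to a ceiling of order $n$. This allows a resolution that is only logarithmic in $1/\theta$.

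The bounds are sharp in $n$, $\gamma$ and $\theta$, but we have not optimized their dependence on $r$ and $b$. The constants are too large to certify the particular settings used in the experiments of [1]. Corollary 1 is a saving in resolution, and we do not claim a saving in the number of iterations. It remains open whether the second logarithm in its time bound is needed, and what the critical value of $n^{-1}\log\gamma$ is in a given environment.

## References

[1] W. Jiang, B. Li, S. Li, Y. Tang, C. L. P. Chen, A new prospective for learning automata: A machine learning approach, Neurocomputing 188 (2016) 319–325.

[2] J. K. Lanctôt, B. J. Oommen, Discretized estimator learning automata, IEEE Transactions on Systems, Man, and Cybernetics 22 (6) (1992) 1473–1483.

[3] M. Agache, B. J. Oommen, Generalized pursuit learning schemes: New families of continuous and discretized learning automata, IEEE Transactions on Systems, Man, and Cybernetics, Part B 32 (6) (2002) 738–749.

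[4] G. I. Papadimitriou, M. Sklira, A. S. Pomportsis, A new class of ε-optimal learning automata, IEEE Transactions on Systems, Man, and Cybernetics, Part B 34 (1) (2004) 246–254.

[5] K. Rajaraman, P. S. Sastry, Finite time analysis of the pursuit algorithm for learning automata, IEEE Transactions on Systems, Man, and Cybernetics, Part B 26 (4) (1996) 590–598.

[6] R. Martin, O. Tilak, On ε-optimality of the pursuit learning algorithm, Journal of Applied Probability 49 (3) (2012) 795–805.

[7] X. Zhang, B. J. Oommen, O.-C. Granmo, L. Jiao, A formal proof of the ε-optimality of discretized pursuit algorithms, Applied Intelligence 44 (2016) 282–294.

[8] X. Zhang, B. J. Oommen, O.-C. Granmo, The design of absorbing Bayesian pursuit algorithms and the formal analyses of their ε-optimality, Pattern Analysis and Applications 20 (2017) 797–808.

[9] X. Zhang, L. Jiao, B. J. Oommen, O.-C. Granmo, A conclusive analysis of the finite-time behavior of the discretized pursuit learning automaton, IEEE Transactions on Neural Networks and Learning Systems 31 (1) (2020) 284–294.

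[10] H. Ge, W. Jiang, S. Li, J. Li, Y. Wang, Y. Jing, A novel estimator based learning automata algorithm, Applied Intelligence 42 (2) (2015) 262–275.

[11] C. Di, S. Li, X. Ren, Y. Ma, B. Zhang, A double competitive strategy based learning automata algorithm, arXiv:1712.00222 (2017).

[12] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[13] E. Kaufmann, O. Cappé, A. Garivier, On the complexity of best-arm identification in multi-armed bandit models, Journal of Machine Learning Research 17 (1) (2016) 1–42.

[14] B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, Advances in Applied Probability 14 (3) (1982) 502–525.
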